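\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\title{\bf Efficient Off-Policy Confidence Intervals with Arbitrary Subject-Level Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals for the discounted value of a policy, given $N$ confounded trajectories of length $T$. \citet{shi} used mediators to obtain an efficient estimator, assuming that the unmeasured confounders have no memory and do not affect the mediator. We allow each subject to carry, in addition, an unobserved time-invariant confounder that has an arbitrary distribution and may affect every variable, including the mediator. For finite state, action and mediator spaces, we give an estimator that is asymptotically normal and efficient once $T\ge 3\bar\kappa\log N$, where $\bar\kappa$ bounds a coverage time that need not be known. This length is optimal up to a universal constant: below it, no estimator attains the root-$N$ rate. In the memoryless model our estimator is asymptotically equivalent to that of Shi et al.\ for every $T$. We also give an interval with guaranteed finite-sample coverage that needs no overlap, mixing or stationarity.
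\end{abstract}

\noindent{\it Keywords:} Reinforcement Learning; Off-Policy Evaluation; Front-Door Adjustment; Incidental Parameters; Semiparametric Efficiency.

\section{Introduction}
Off-policy evaluation (OPE) asks what cumulative reward a target policy would earn, using data logged under another policy. In an unconfounded Markov decision process (MDP), this value can be estimated efficiently \citep{kallus}. Logged actions, however, often respond to variables that were not recorded. \citet{shi} deal with such variables through a mediator that satisfies the front-door criterion \citep{pearl}. Their main result is a semiparametrically efficient estimator with a valid Wald-type confidence interval (CI). It requires the confounders to be memoryless, that is, drawn afresh at each step given the observed state. Their Appendix A.1 leaves open the case of confounders that depend on past latent variables.

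Here we treat confounders with a permanent component. In ride-hailing, a customer's income and habits may influence the promotions offered, the final discount and the response to it, on every ride. In medicine, a patient's constitution may influence the treatment, the dose and the outcome at every visit. Such a variable destroys the Markov property of the observed data. It also invalidates the front-door criterion, because it confounds the mediator. There is usually no reason to believe that it takes only a few values.

In the reinforcement learning literature, the closest result is due to \citet{kausik}. They cluster trajectories of logarithmic length, assuming finitely many latent types with separated transition matrices and no further confounding within a type. \citet{chen} also rely on a group structure. \citet{kwon} avoid separation in an online setting, at a cost exponential in the number of types. \citet{bian} allow subject and time effects that enter additively. In causal inference, \citet{breum} derive efficient longitudinal front-door estimators for a fixed number of stages, with mediators that are free of confounding.

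In the panel data literature, fitting each subject separately is known to leave a bias of order $1/T$, so that root-$N$ inference requires $T\gg\sqrt N$. Bias corrections of fixed order lower the power of $N$ \citep{hahn,dhaenej}, and \citet{dhaenew} study their iteration. For one-period effects, \citet{cfhn} obtain bounds from the first period in which a regressor value occurs, and show that these can tighten exponentially in $T$. Our Theorem \ref{thm:id} carries that idea over to infinite-horizon values under front-door adjustment.

Our contribution has three parts. First, for finite spaces, we extend the efficiency and validity theorems of \citet{shi} to an arbitrary subject-level confounder, using trajectories of length $O(\log N)$. No finiteness, separation or parametric condition is placed on this confounder. Second, we prove a lower bound on the trajectory length that matches up to a universal constant. Third, we give a finite-sample CI that remains valid when the trajectories are too short.

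The estimator combines two existing devices. One builds artificial trajectories from logged transitions without reusing any of them \citep{fonteneau,mandel}. The other is the last-exit argument behind the BEST theorem on Eulerian circuits \citep{best}, which \citet{zaman} applied to Markov exchangeability. We show that the first has exponentially small bias in our model, and that the second reduces its variance to the efficiency bound without changing its mean.

Section \ref{sec:prelim} describes the model. Section \ref{sec:method} treats identification and constructs the estimator. Section \ref{sec:theory} states its guarantees, and Section \ref{sec:disc} discusses extensions and limitations. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Data Generating Process}
The state $S_t$, action $A_t$ and mediator $M_t$ take values in finite sets $\mathcal S$, $\mathcal A$ and $\mathcal M$. The reward $R_t$ lies in $[0,1]$. There are two kinds of unmeasured confounders, both with values in arbitrary standard Borel spaces: a transient variable $U_t$, and a \emph{type} $\Theta$ that is drawn once per subject. By enlarging $\Theta$, we take $S_0$ to be a function of $\Theta$.

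\medskip
\noindent\textbf{Assumption 1.} At each time $t$, the following variables are generated in order. Each has the stated distribution given $\Theta$ and all earlier variables:
\begin{align*}
U_t&\sim p_u(\cdot|S_t,\Theta), & A_t&\sim p_a(\cdot|S_t,U_t,\Theta),\\
M_t&\sim p_m(\cdot|A_t,S_t,\Theta), & (R_t,S_{t+1})&\sim p_{s,r}(\cdot|M_t,S_t,U_t,\Theta).
\end{align*}

The model of \citet{shi} is the special case in which none of these four distributions depends on $\Theta$. Assumption 1 thus requires their memoryless and front-door conditions only conditionally on an unobserved variable. Neither the distribution of $\Theta$ nor the way it enters is restricted.

\subsection{Problem Formulation}
We observe $N$ i.i.d.\ trajectories $\{O_{i,t}\}_{0\le t<T}$, where $O_t=(S_t,A_t,M_t,R_t,S_{t+1})$ and $T\ge1$. A target policy $\pi$ replaces $p_a$ by $\pi(\cdot|S_t)$ and leaves everything else unchanged. Fix $0<\gamma<1$ and write $H=1/(1-\gamma)$. The value for one subject and the population value are
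\[
v=\sum_{t\ge0}\gamma^t\,\E^\pi(R_t|\Theta)\in[0,H],\qquad \eta^\pi=\E v .
\]
Our goal is to estimate $\eta^\pi$ and construct a CI for it.

\section{Off-Policy Confidence Interval Estimation}\label{sec:method}
We begin by explaining why pooling the subjects fails, and then bound $\eta^\pi$ in terms of the observed distribution. Two simple estimators follow, one with too much bias and one with too much variance. Our proposal avoids both defects.

\subsection{The Challenge with Subject-Level Confounders}
Let $S_t\in\{0,1\}$, $S_0=1$ and $R_t=S_t$. Suppose that the state flips at each step with probability $1/4$ for half of the subjects and $3/4$ for the rest, whatever the action. As $N,T\to\infty$, the pooled transition frequencies converge to those of a fair coin, under which the value would be $(H+1)/2$. The true value is $\{H+(1-\gamma^2/4)^{-1}\}/2$. Fitting one MDP to all subjects is therefore inconsistent, since the value is nonlinear in the transition probabilities.

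\subsection{Identification of $\eta^\pi$}\label{sec:id}
Fix $\Theta$ and suppress it from the notation. Let $p_a^*(\cdot|s)$ be the distribution of $A_t$ given $S_t=s$. Let $p_{s,r}^*(\cdot|m,a,s)$ be the average of $p_{s,r}(\cdot|m,s,U_t)$ given $A_t=a$ and $S_t=s$, defined arbitrarily if $p_a^*(a|s)=0$. Since $M_t$ is independent of $U_t$ given $(A_t,S_t)$, this is also the distribution of $(R_t,S_{t+1})$ given $(M_t,A_t,S_t)=(m,a,s)$. By the law of total probability, the distribution of $(R_t,S_{t+1})$ given $S_t=s$ under $\pi$ is
\begin{equation}\label{eq:fd}
\sum_{a,a',m}p_a^*(a|s)\,\pi(a'|s)\,p_m(m|a',s)\,p_{s,r}^*(\cdot|m,a,s).
\end{equation}
This is the front-door formula of \citet{shi}, applied within one type.

We call each $s$, $(s,a)$ and $(s,a,m)$ a \emph{node}, and write $d$ for the number of nodes. Step $t$ of a trajectory \emph{visits} three nodes. It records $A_t$ at $S_t$, records $M_t$ at $(S_t,A_t)$, and records $(R_t,S_{t+1})$ at $(S_t,A_t,M_t)$. Let $p_x$ denote the distribution of a record at $x$, so that $p_x$ is given by $p_a^*$, $p_m$ or $p_{s,r}^*$. A trajectory yields at each node $x$ a \emph{list} of $n_x$ records, in time order.

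A \emph{replay} of the lists starts at $S_0^*=S_0$. When $S_t^*=s$, it carries out three operations, always reading the first unread record of the relevant list.
\begin{enumerate}
\item Read an action $a$ from the list at $s$.
\item Draw $a'\sim\pi(\cdot|s)$ and read a mediator $m$ from the list at $(s,a')$.
\item Read $(R_t^*,S_{t+1}^*)$ from the list at $(s,a,m)$.
\end{enumerate}
The replay stops when it needs a record from an exhausted list. Let $\zeta\le T$ be the number of steps it completes, and put
\[
L^\circ=\sum_{t<\zeta}\gamma^tR_t^*,\qquad G^\circ=H\gamma^\zeta .
\]
Both are computed from one observed trajectory, and $0\le L^\circ\le L^\circ+G^\circ\le H$.

The size of $G^\circ$ depends on how quickly records are supplied and used. In the \emph{ideal replay}, each read at $x$ returns a fresh draw from $p_x$. Let $\mathcal N$ be the set of nodes that it reads with positive probability. For $x\in\mathcal N$, define two quantities.
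\begin{itemize}
\item $\tau_x\in[1,\infty]$ is the expected number of steps the observed process takes up to and including its first visit to $x$, maximized over starting states that it can reach from $S_0$.
\item $H_x\in[1,H]$ is the expected discounted number of reads at $x$ in an ideal replay that starts at the state component of $x$ and is conditioned to read $x$ at step $0$.
\end{itemize}
The \emph{coverage time} of the type is
\[
\kappa=\kappa(\Theta)=\max_{x\in\mathcal N}\tau_xH_x .
\]
Clearly $\kappa\le H\max_{x\in\mathcal N}\tau_x$. We show in Appendix \ref{app:exp} that $\kappa\ge H$.

\begin{thm}\label{thm:id}
Under Assumption 1,
\[
\E L^\circ\le\eta^\pi\le\E(L^\circ+G^\circ)
\qquad\text{and}\qquad
\E G^\circ\le\varepsilon_T:=4dH\,\E\exp\Big\{-\frac{T}{4\kappa(\Theta)}\Big\}.
\]
\end{thm}

In particular, $\eta^\pi$ is identified in the limit $T\to\infty$ whenever $\kappa<\infty$ almost surely.

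\subsection{Direct Estimator}
One may replace each $p_x$ in \eqref{eq:fd} by the empirical distribution of the subject's own list, and solve for the value $\widehat v$. Equivalently, $\widehat v$ is the mean return of a replay that samples the lists with replacement. It is accurate for a single subject. Its bias, however, is typically of order $1/T$, and averaging over subjects does not reduce it. The bias arises because records are reused and because the lengths of the lists depend on their contents.

\subsection{Replay Estimator}
The average of $L^\circ$ over subjects has bias at most $\varepsilon_T$. But $L^\circ$ imitates a single run of the target policy. It retains the full variance of one random return however large $T$ is, so the resulting estimator is inefficient.

\subsection{Our Proposal}
We reduce this variance by averaging over reorderings of the lists. An unrestricted shuffle would introduce bias. For example, if a subject stays in a state for some time and then leaves it forever, the departure is always recorded last, and shuffling would make it occur too early. It is enough to hold the last records fixed. We define a \emph{shuffle} to permute the first $n_x-1$ records of each nonempty list uniformly at random, independently across lists.

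\begin{lemma}\label{lem:shuffle}
Under Assumption 1, given $\Theta$, the shuffled lists have the same joint distribution as the original lists.
\end{lemma}

This is a form of the last-exit argument of \citet{best} and \citet{zaman}. We include a proof that covers continuous rewards. Our procedure is as follows.
\begin{enumerate}
\item For each subject $i$, generate $J\ge T^2$ independent shuffles and replay each one. Let $L_i$ and $G_i$ be the averages of the resulting values of $L^\circ$ and $G^\circ$.
\item Compute the means $\bar L$ and $\bar G$ over subjects, and the sample variance $\widehat\sigma^2$ of $L_1,\dots,L_N$.
\item Take any pilot estimator $\check\eta$. Let $\widehat\eta$ be the point of $[\bar L-\bar G,\ \bar L+2\bar G]$ nearest to $\check\eta$.
\item With $z_{\alpha/2}$ the upper $\alpha/2$ standard normal quantile and $r_\alpha=H\sqrt{\log(2/\alpha)/(2N)}$, report one of the intervals
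\begin{gather}
[\widehat\eta-z_{\alpha/2}N^{-1/2}\widehat\sigma,\ \widehat\eta+z_{\alpha/2}N^{-1/2}\widehat\sigma],\label{eq:wald}\\
[\bar L-r_\alpha,\ \bar L+\bar G+r_\alpha].\label{eq:finite}
\end{gather}
\end{enumerate}
The pilot matters only in Corollary \ref{cor:old}, where it is the estimator of \citet{shi}. For all other results one may take $\check\eta=\bar L$. The procedure then fits no nuisance function, and with $J=T^2$ it uses $O(NT^3)$ list operations. It never uses $\kappa$.

\section{Statistical Guarantees}\label{sec:theory}
Our first guarantee holds at every sample size.

\begin{thm}[Robustness]\label{thm:robust}
Under Assumption 1, for all $N$ and $T$, the interval \eqref{eq:finite} contains $\eta^\pi$ with probability at least $1-\alpha$. Its expected length is at most $2r_\alpha+\varepsilon_T$. Moreover,
\[
\E|\widehat\eta-\eta^\pi|\le \frac{H}{2\sqrt N}+3\varepsilon_T .
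\]
In particular, if $\kappa\le\bar\kappa$ almost surely, $N\ge d$ and $T\ge6\bar\kappa\log N$, then $\E|\widehat\eta-\eta^\pi|\le13H/\sqrt N$.
\end{thm}

We next describe the efficient variance. Fix a type with $\kappa<\infty$. Let $V$ be its value function under $\pi$, and define
\begin{gather*}
\mu(s)=\sum_{t\ge0}\gamma^t\prob^\pi(S_t=s|\Theta),\qquad q(m|s)=\sum_{a}\pi(a|s)p_m(m|a,s),\\
Q(m,a,s)=\int\{r+\gamma V(s')\}\,p^*_{s,r}(dr,ds'|m,a,s),\qquad \bar Q(m,s)=\sum_ap_a^*(a|s)Q(m,a,s).
\end{gather*}
To each node we attach a function of its record:
\begin{equation}\label{eq:g}
\begin{aligned}
g_{s}(a)&=\mu(s)\Big\{\sum_mq(m|s)Q(m,a,s)-V(s)\Big\},\\
g_{s,a}(m)&=\mu(s)\pi(a|s)\Big\{\bar Q(m,s)-\sum_{m'}p_m(m'|a,s)\bar Q(m',s)\Big\},\\
g_{s,a,m}(r,s')&=\mu(s)p_a^*(a|s)q(m|s)\{r+\gamma V(s')-Q(m,a,s)\}.
\end{aligned}
\end{equation}
Each $g_x$ has mean zero under $p_x$, is bounded by $H^2$, and vanishes if $x\notin\mathcal N$. Let $b(x)$ be the long-run fraction of observed steps that visit $x$. It is positive on $\mathcal N$ (Appendix \ref{app:exp}). With the convention $0/0=0$, set
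\begin{gather*}
\psi(O)=\frac{g_S(A)}{b(S)}+\frac{g_{S,A}(M)}{b(S,A)}+\frac{g_{S,A,M}(R,S')}{b(S,A,M)},\qquad
\varphi=v-\eta^\pi+\frac1T\sum_{t<T}\psi(O_t),\\
\sigma_0^2=\Var(v),\qquad \sigma_*^2=\E\sum_{x\in\mathcal N}\frac{\int g_x^2\,dp_x}{b(x)} .
\end{gather*}
The three terms of $\psi$ are the augmentation terms of \citet{shi}, evaluated at the subject's own nuisance functions and initial state. They appear only in the analysis.

\medskip
\noindent\textbf{Assumption 2.} The model is fixed, $N\to\infty$, and $T=T_N$ satisfies one of the following.\\
(a) $\kappa\le\bar\kappa<\infty$ almost surely, $T\ge3\bar\kappa\log N$ and $\sigma_0+\sigma_*>0$. In this case put $\sigma^2=\sigma_0^2+\sigma_*^2/T$.\\
(b) $\sqrt N\varepsilon_T\to0$ and $\sigma_0>0$. In this case put $\sigma^2=\sigma_0^2$.
\medskip

Case (b) admits subjects with arbitrarily poor overlap or slow mixing. For example, $\varepsilon_T\le4dH\{e^{-\sqrt T/4}+\prob(\kappa>\sqrt T)\}$. So if $\kappa$ has an exponential tail, it suffices for $T$ to be a large multiple of $\log^2N$.

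\begin{thm}[Efficiency]\label{thm:eff}
Let Assumption 1 hold.
\begin{enumerate}
\item[(i)] If $\kappa\le\bar\kappa$ almost surely and $T\ge3\bar\kappa\log N$, then for a constant $C$ depending only on $(\bar\kappa,\gamma,d)$,
\[
\E\Big(\widehat\eta-\eta^\pi-\frac1N\sum_{i=1}^N\varphi_i\Big)^2\le\frac{C}{NT^2}.
\]
\item[(ii)] Under Assumption 2, $\sqrt N(\widehat\eta-\eta^\pi)/\sigma\stackrel{d}{\to}N(0,1)$.
\item[(iii)] Under Assumption 2, the variance $\sigma^2$ cannot be improved. There is a one-parameter family of models satisfying Assumption 1, with values $\eta^\pi_\xi$, that gives the true data distribution and value at $\xi=0$, and for which every sequence of estimators $\widetilde\eta$ obeys
\[
\lim_{B\to\infty}\liminf_{N\to\infty}\sup_{|\xi|\le B/(\sigma\sqrt N)}\frac{N}{\sigma^2}\,\E_\xi(\widetilde\eta-\eta^\pi_\xi)^2\ge1 .
\]
This holds even if $\widetilde\eta$ may use $\Theta_1,\dots,\Theta_N$.
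\end{enumerate}
\end{thm}

Two comments are in order. First, parts (ii) and (iii) show that nothing is lost asymptotically by not observing the subject-level confounder. This is so although each subject's nuisance functions can only be learned at the rate $T^{-1/2}$, which may be as slow as $(\log N)^{-1/2}$. By comparison, \citet{shi} require nuisance estimators that converge faster than $N^{-1/4}$. Second, the remainder in (i) is negligible even on the scale $(NT)^{-1/2}$. Hence (ii) gives a nondegenerate limit when $\sigma_0=0$, which a remainder of order $o_p(N^{-1/2})$ would not.

The added generality has no first-order cost in the original model, even for bounded $T$.

\begin{coro}\label{cor:old}
Fix a model in which the four distributions of Assumption 1 do not depend on $\Theta$, the process $\{S_t\}$ is stationary, and $p_a^*$ and $p_m$ are positive. Suppose that
\begin{equation}\label{eq:pilot}
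\check\eta=\frac1N\sum_{i=1}^N\Big\{V(S_{i,0})+\frac1T\sum_{t<T}\psi^*(O_{i,t})\Big\}+o_p(N^{-1/2})
\end{equation}
for a bounded function $\psi^*$ with $\E\{\psi^*(O_t)|S_t\}=0$. Then $\widehat\eta-\check\eta=o_p(N^{-1/2})$ as $N\to\infty$, for every sequence $T=T_N\ge1$.
\end{coro}

Expansion \eqref{eq:pilot} is the one that \citet{shi} establish for their estimator in proving their Theorem 3. With that pilot, $\widehat\eta$ is efficient in their setting as well as under our Assumption 2.

\begin{thm}[Validity]\label{thm:valid}
Under Assumptions 1 and 2, the probability that \eqref{eq:wald} contains $\eta^\pi$ tends to $1-\alpha$.
\end{thm}

Finally, the required trajectory length has the right order.

\begin{thm}[Necessity]\label{thm:lower}
For each $0<\epsilon<1/2$ there is a constant $c_\epsilon>0$, depending only on $\epsilon$, with the following property. Let $\gamma\ge1/2$, $\bar\kappa\ge64H$, $N\ge2$ and $T\le c_\epsilon\bar\kappa\log N$. Let the states, actions and mediators be binary, and let $\pi$ always choose action $1$. Then there are two models satisfying Assumption 1 and $\kappa\le\bar\kappa$ such that, for any estimator $\widetilde\eta$,
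\[
\prob\big(|\widetilde\eta-\eta^\pi|\ge HN^{-\epsilon}/21\big)\ge1/4
\]
in at least one of them. Moreover, for every finite $T$, there are two such models with the same data distribution and different values.
\end{thm}

Theorems \ref{thm:robust} and \ref{thm:lower} place the shortest length that permits root-$N$ estimation at order $\bar\kappa\log N$. The constants do not depend on the discount factor or the coverage time. Since $\kappa\ge H$ in every model, the condition $\bar\kappa\ge64H$ excludes only a constant factor of the possible range.

\section{Discussion}\label{sec:disc}
We mention two extensions and the main limitations. First, the target policy may depend on its own past states, actions, mediators and rewards, as it would if it tried to learn the subject's type. Theorems \ref{thm:id} and \ref{thm:robust} then hold with $H_x$ replaced by $H$. The only change in the proof is that \eqref{eq:demand} follows from $K_x\le\Gamma$. Second, $\zeta\le T$, so the bounds in Theorem \ref{thm:id} already allow any rewards in $[0,1]$ from time $T$ on. The interval \eqref{eq:finite} therefore remains valid if the dynamics change arbitrarily after the observation window.

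Our results require finite spaces. \citet{shi} also formulate their model with discrete states, but their method accommodates continuous states through function approximation, and we do not cover that case. Nor do we cover latent variables that drift within the observation window, so their open problem is resolved only for a permanent component combined with a memoryless one. For general time-varying hidden states, \citet{hu} show in the average-reward setting that the parametric rate is unattainable. We have not determined the best constant in the threshold $\bar\kappa\log N$, and we report no numerical experiments.

\appendix
\section{Technical Definitions and Proofs}
We use the array representation of a Markov chain \citep[see, e.g.,][]{billingsley}. Given $\Theta$, let $Y_{x,j}\sim p_x$ be independent over nodes $x$ and integers $j\ge1$. Consider a procedure that repeatedly selects a node, using the entries it has read and independent randomness, and reads the first unread entry there. Given the procedure's past, an entry read at $x$ has distribution $p_x$. We may therefore generate the observed trajectory from the array, and its lists are then $(Y_{x,1},\dots,Y_{x,n_x})$.

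\subsection{Proof of Theorem \ref{thm:id}}
We condition on $\Theta$ and take expectations at the end. Part 1 proves the bounds and Part 2 controls their width.

\textbf{Part 1.} Run a replay on the infinite array, starting again from the first entry at each node. This is an ideal replay, so by \eqref{eq:fd} its return has mean $v$. It agrees with the replay of the finite lists for the first $\zeta$ steps. Hence
\[
L^\circ\le\sum_{t\ge0}\gamma^tR_t^*\le L^\circ+G^\circ,
\]
which gives the first claim. The ideal replay and the observed trajectory are dependent, but neither part of the proof requires their independence.

\textbf{Part 2.} The bound is trivial if $\kappa=\infty$, so assume $\kappa<\infty$. Let $\Gamma$ be independent of everything else, with $\prob(\Gamma>t)=\gamma^t$ for $t\ge0$. Let $K_x$ count the reads at $x$ in the first $\Gamma$ steps of the ideal replay. Then
\begin{equation}\label{eq:union}
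\E\gamma^\zeta=\prob(\Gamma>\zeta)\le\sum_{x\in\mathcal N}\prob(K_x\ge n_x+1).
\end{equation}
Fix $x\in\mathcal N$. All steps that read $x$ start in the same state. By the Markov property and the lack of memory of $\Gamma$, the variable $K_x$ given $K_x\ge1$ is geometric with mean $H_x$. Thus, for real $y\ge0$,
\begin{equation}\label{eq:demand}
\prob(K_x>y)\le(1-1/H_x)^{\lfloor y\rfloor}\le e^{1-y/H_x}.
\end{equation}

Let $I_t$ indicate that observed step $t$ visits $x$. For a reachable state $s$, let $h(s)\in[1,\tau_x]$ be the expected number of steps from $s$ up to and including the first visit to $x$. Conditioning on the first step gives
\begin{equation}\label{eq:hit}
h(S_t)=1+\E\{(1-I_t)h(S_{t+1})|S_t\}.
\end{equation}
The function $f=(1+h/\tau_x)/2$ takes values in $[1/2,1]$. By \eqref{eq:hit},
\[
\E\{2^{-I_t}f(S_{t+1})|S_t\}\le\frac12+\frac{h(S_t)-1}{2\tau_x}\le\Big(1-\frac1{2\tau_x}\Big)f(S_t).
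\]
Iteration gives $\E2^{-n_x-1}\le e^{-T/(2\tau_x)}$. With $y=T/(4\tau_x)$, Markov's inequality yields $\prob(n_x+1\le y)\le2^ye^{-2y}\le e^{-y}$. Combining this with \eqref{eq:demand}, each term of \eqref{eq:union} is at most
\[
(1+e)e^{-y/H_x}\le4e^{-T/(4\kappa)}.
\]
Summing over at most $d$ nodes and multiplying by $H$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:shuffle}}
\textbf{Part 1.} We first show that the permuted lists are again the lists of a trajectory. View each record as an arrow: from $s$ to $(s,a)$, from $(s,a)$ to $(s,a,m)$, or from $(s,a,m)$ to $s'$. The observed trajectory is a walk from $S_0$ to $S_T$ that uses each of the $3T$ arrows once.

Permute each list, keeping its last record in place. Walk from $S_0$ along first unused arrows until reaching a node $z$ whose list is exhausted. Among the unused arrows, out-degree minus in-degree at a node $x$ equals $\mathbf 1\{x=z\}-\mathbf 1\{x=S_T\}$. The unused out-degree at $z$ is zero, which forces $z=S_T$. So the unused arrows are balanced at every node, and none leaves $S_T$.

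Suppose some node has an unused outgoing arrow. Among such nodes, let $x$ be the one whose final departure in the original walk is latest. The last arrow in its list is unused; call its endpoint $x'$. By balance, $x'$ also has an unused outgoing arrow, so $x'\ne S_T$. The original walk therefore left $x'$ just after its final departure from $x$. This contradicts the choice of $x$. Hence the new walk uses all $3T$ arrows.

\textbf{Part 2.} Condition on $\Theta$. For a fixed vector $n=(n_x)$, let $\mathcal E_n$ be the set of arrays whose trajectory of length $T$ has list lengths $n$. Consider the group that permutes the first $n_x-1$ entries at each node. By Part 1, each element $\varpi$ of the group maps $\mathcal E_n$ onto itself. It also preserves the distribution of the array. So for every measurable set $\mathcal B$,
\[
\prob(Y\in\mathcal E_n,\ \varpi Y\in\mathcal B)=\prob(Y\in\mathcal E_n\cap\mathcal B).
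\]
Averaging over $\varpi$ and summing over $n$ shows that the shuffled array is distributed as $Y$. Its lists are the shuffled lists. \qed

\subsection{Proof of Theorem \ref{thm:robust}}
The pairs $(L_i,G_i)$ are i.i.d., with $0\le L_i\le L_i+G_i\le H$. Lemma \ref{lem:shuffle}, Theorem \ref{thm:id} and the definition of $\widehat\eta$ give
\begin{equation}\label{eq:basic}
\E L_i\le\eta^\pi\le\E(L_i+G_i),\qquad \E G_i\le\varepsilon_T,\qquad|\widehat\eta-\bar L|\le2\bar G .
\end{equation}
By Hoeffding's inequality, each of the events $\bar L-r_\alpha>\E L_1$ and $\bar L+\bar G+r_\alpha<\E(L_1+G_1)$ has probability at most $\alpha/2$. This proves coverage. The bounds on the length and the error follow from \eqref{eq:basic} and $\Var(\bar L)\le H^2/(4N)$. Under the final conditions, $\varepsilon_T\le4dHN^{-3/2}\le4H/\sqrt N$. \qed

\subsection{An Expansion for a Single Subject}\label{app:exp}
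\begin{lemma}\label{lem:exp}
There is a constant $C=C(\bar\kappa,\gamma,d)$ such that, for all $T\ge1$ and whenever $\kappa(\Theta_i)\le\bar\kappa$,
\[
\E\Big[\Big\{L_i-v_i-\frac1T\sum_{t<T}\psi(O_{i,t})\Big\}^2\,\Big|\,\Theta_i\Big]\le\frac{C}{T^2}.
\]
\end{lemma}

We drop the index $i$ and condition on $\Theta$. We write $\|\cdot\|_p$ for the $L_p$-norm and $C$ for constants depending only on $(\bar\kappa,\gamma,d)$. By the Azuma--Hoeffding inequality, a sum of $T$ martingale differences bounded by a constant has $L_4$-norm at most $C\sqrt T$. Part 1 controls the list lengths, Part 2 compares $L$ with the direct estimator, and Part 3 linearizes the latter.

\textbf{Part 1.} Since $S_0\in\mathcal N$ and $\tau_{S_0}<\infty$, the observed chain is irreducible on the states reachable from $S_0$. Thus $b(x)$ exists and is the stationary probability of a visit to $x$. Fix $x\in\mathcal N$ and take $I_t$ and $h$ as in \eqref{eq:hit}. The event $I_t=1$ determines $S_t$, so $\E\{h(S_{t+1})|I_t=1,S_t\}$ is a constant, which is at most $\tau_x$. Averaging \eqref{eq:hit} under the stationary distribution shows that this constant is $1/b(x)$. Hence
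\[
b(x)\ge1/\tau_x\ge1/\bar\kappa,
\]
and so $|\psi|\le C$. Also $\mu(s)\le H_s\le\kappa b(s)$ for $s\in\mathcal N$, and summing over $s$ gives the inequality $H\le\kappa$ stated in Section \ref{sec:id}.

By \eqref{eq:hit}, the variables $D_t=I_t-b(x)\{1+h(S_{t+1})-h(S_t)\}$ are bounded martingale differences. They satisfy
\begin{equation}\label{eq:count}
n_x-Tb(x)=\sum_{t<T}D_t+b(x)\{h(S_T)-h(S_0)\}.
\end{equation}
Therefore $\|n_x-Tb(x)\|_4\le C\sqrt T$. Let $\mathcal G$ be the event that $n_x\ge Tb(x)/2$ for all $x\in\mathcal N$. Markov's inequality gives $\prob(\mathcal G^c)\le C/T^2$. The quantity in the lemma is bounded by a constant, so it suffices to work on $\mathcal G$. On that event, $n_*:=\min_{x\in\mathcal N}n_x\ge T/(2\bar\kappa)$.

\textbf{Part 2.} Condition on a trajectory in $\mathcal G$. Almost surely, every recorded action, mediator and next state has positive probability at its node. Hence replays, with or without replacement, read only nodes in $\mathcal N$.

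We couple a shuffled replay with one that samples with replacement, using the same draws from $\pi$. Suppose they have agreed so far and now make their $j$th read at $x$. If $j<n_x$, the first is uniform on $n_x-j$ of the positions in the list and the second is uniform on all $n_x$. They can thus be made to disagree with probability $j/n_x$. If $j\ge n_x$, the bound $j/n_x$ holds trivially, counting a stop as a disagreement.

Step $t$ has three reads, each with $j\le t+1$. A disagreement by the end of step $t$ therefore has probability at most $3(t+1)(t+2)/(2n_*)$. It follows that
\[
|\E(L|\text{trajectory})-\widehat v|\le\sum_{t\ge0}\gamma^t\,\frac{3(t+1)(t+2)}{2n_*}=\frac{3H^3}{n_*}\le\frac CT .
\]
In addition, $\Var(L|\text{trajectory})\le H^2/J\le H^2/T^2$. Thus $\|(L-\widehat v)\mathbf 1_{\mathcal G}\|_2\le C/T$.

\textbf{Part 3.} Let the vector $w$ collect the action, mediator and next-state probabilities and the mean rewards of all nodes. It ranges over a compact convex set. By \eqref{eq:fd},
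\[
v=F(w):=\{(\mathrm{Id}-\gamma P_w)^{-1}r_w\}(S_0),
\]
where the stochastic matrix $P_w$ and the reward vector $r_w$ are cubic polynomials in $w$. The inverse has maximum row sum $H$, so the first two derivatives of $F$ are bounded by $C$. Differentiating $V=r_w+\gamma P_wV$ gives
\[
\mathrm dF=\sum_s\mu(s)\{\mathrm dr_w+\gamma(\mathrm dP_w)V\}(s).
\]
Apply the product rule to the three unknown factors in \eqref{eq:fd}. For node distributions $\widetilde p_x$ with parameter $\widetilde w$, we obtain
\begin{equation}\label{eq:grad}
\nabla F(w)^\top(\widetilde w-w)=\sum_{x\in\mathcal N}\int g_x\,d\widetilde p_x ,
\end{equation}
with $g_x$ as in \eqref{eq:g}.

Let $\widehat w$ use the empirical distributions on $\mathcal N$ and the true ones elsewhere, so that $\widehat v=F(\widehat w)$. For a bounded function $f$ with $\int f\,dp_x=0$, put $Z_x(f)=\sum_{j\le n_x}f(Y_{x,j})$. This is a sum of $T$ bounded martingale differences, one per observed step, so $\|Z_x(f)\|_4\le C\sqrt T$ when $|f|\le H^2$. Each nonzero coordinate of $\widehat w-w$ has the form $Z_x(f)/n_x$, and hence has $L_4$-norm at most $C/\sqrt T$ on $\mathcal G$. Taylor's theorem and \eqref{eq:grad} give
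\[
\Big\|\Big\{\widehat v-v-\sum_{x\in\mathcal N}\frac{Z_x(g_x)}{n_x}\Big\}\mathbf 1_{\mathcal G}\Big\|_2\le\frac CT .
\]
Finally, $T^{-1}\sum_t\psi(O_t)=\sum_{x\in\mathcal N}Z_x(g_x)/\{Tb(x)\}$. By the Cauchy--Schwarz inequality,
\[
\Big\|Z_x(g_x)\Big\{\frac1{n_x}-\frac1{Tb(x)}\Big\}\mathbf 1_{\mathcal G}\Big\|_2\le\frac{C}{T^2}\|Z_x(g_x)\|_4\,\|n_x-Tb(x)\|_4\le\frac CT .
\]
Together with Part 2, this proves the lemma. \qed

\subsection{Proof of Theorems \ref{thm:eff} and \ref{thm:valid}}
Part 1 proves the expansion, Part 2 the normal limit and coverage, and Part 3 the efficiency bound.

\textbf{Part 1.} Put $e_i=L_i-\eta^\pi-\varphi_i$. These variables are i.i.d. Lemma \ref{lem:exp} gives $\|e_i\|_2\le C/T$. Since $\E\varphi_i=0$, \eqref{eq:basic} gives $|\E e_i|\le\varepsilon_T$. Also $\E G_i^2\le H\varepsilon_T$. Hence
\[
\Big\|\widehat\eta-\eta^\pi-\frac1N\sum_i\varphi_i\Big\|_2\le\|\bar e\|_2+2\|\bar G\|_2\le3\varepsilon_T+\frac{C}{T\sqrt N}+2\sqrt{\frac{H\varepsilon_T}{N}} .
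\]
The condition $T\ge3\bar\kappa\log N$ implies $\varepsilon_T\le4dHN^{-1/2}e^{-T/(12\bar\kappa)}$. The right-hand side is thus at most $C/(T\sqrt N)$, which proves (i).

\textbf{Part 2.} Suppose Assumption 2(a) holds. Then $T\to\infty$, and $\sigma^2\ge c/T$ for some $c>0$. The term $v-\eta^\pi$ and the $3T$ terms in $\sum_t\psi(O_t)$ form a martingale difference sequence. Using \eqref{eq:count},
\[
\Var(\varphi)=\sigma_0^2+\frac1{T^2}\E\sum_{x\in\mathcal N}\E(n_x|\Theta)\frac{\int g_x^2\,dp_x}{b(x)^2}=\sigma^2+O(T^{-2})=\sigma^2\{1+o(1)\}.
\]
Moreover, $\E\varphi^4=O(\sigma^4)$. If $\sigma_0>0$, this holds because $\varphi$ is bounded. If $\sigma_0=0$, it holds because $\E\varphi^4\le C/T^2$. Lyapunov's central limit theorem and (i) now give (ii).

By Chebyshev's inequality, the sample variance of the $\varphi_i$ is $\sigma^2\{1+o_p(1)\}$. The sample standard deviations of the $L_i$ and the $\varphi_i$ differ by at most that of the $e_i$, which is $O_p(1/T)=o_p(\sigma)$. So $\widehat\sigma/\sigma\to1$ in probability, and Theorem \ref{thm:valid} follows.

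Now suppose Assumption 2(b) holds. Since $\varepsilon_T\to0$, we have $T\to\infty$ and $\kappa<\infty$ almost surely. Lemma \ref{lem:exp}, applied with $\bar\kappa=\kappa(\Theta_i)$, gives $\E\{(L_i-v_i)^2|\Theta_i\}\to0$. By dominated convergence,
\begin{equation}\label{eq:l2}
\E(L_i-v_i)^2\to0 .
\end{equation}
Together with \eqref{eq:basic} and $\sqrt N\varepsilon_T\to0$, this gives $\widehat\eta=N^{-1}\sum_iv_i+o_p(N^{-1/2})$. It also gives $\widehat\sigma\to\sigma_0$ in probability. Both (ii) and Theorem \ref{thm:valid} follow from the central limit theorem.

\textbf{Part 3.} Consider case (a). Multiply the distribution of $\Theta$ by the density $1+\xi(v-\eta^\pi)$. For $x\in\mathcal N$, multiply $p_x$ by the density $1+\xi g_x/\{Tb(x)\}$. Any node distributions arise from a model satisfying Assumption 1: draw $U_t$ from $p_a^*$, set $A_t=U_t$, and draw $(R_t,S_{t+1})$ from $p^*_{s,r}(\cdot|M_t,U_t,S_t)$.

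Fix $B$. All estimates below are uniform over $|\xi|\le\xi_N:=B/(\sigma\sqrt N)$. We have $\xi_N/T\to0$. Also, either $\sigma_0>0$ and $\xi_N\to0$, or $v=\eta^\pi$ almost surely. So all the densities are $1+o(1)$, and the family is well defined for large $N$.

Let $v_\xi$ be the subject's value in the perturbed model. By \eqref{eq:grad} and the bounds on the derivatives of $F$,
\[
v_\xi=v+O(|\xi|/T),\qquad\partial_\xi v_\xi=\frac1T\sum_{x\in\mathcal N}\frac{\int g_x^2\,dp_x}{b(x)}+O(|\xi|/T^2).
\]
Since $\eta_\xi^\pi=\E[\{1+\xi(v-\eta^\pi)\}v_\xi]$, we get
\[
\partial_\xi\eta_\xi^\pi=\sigma^2+O(\sigma_0|\xi|/T+|\xi|/T^2)=\sigma^2\{1+o(1)\}.
\]
In the perturbed model each $D_t$ in \eqref{eq:count} has conditional mean $O(|\xi|/T)$. Thus $\E_\xi(n_x|\Theta)=Tb(x)\{1+o(1)\}$. The score of $(\Theta,O_0,\dots,O_{T-1})$ is a sum of martingale differences, one for $\Theta$ and one per record. Its Fisher information is therefore
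\[
\mathcal I_\xi=\{1+o(1)\}\Big[\sigma_0^2+\E\sum_{x\in\mathcal N}\E_\xi(n_x|\Theta)\frac{\int g_x^2\,dp_x}{T^2b(x)^2}\Big]=\sigma^2\{1+o(1)\}.
\]
In case (b), perturb only the distribution of $\Theta$. Then $\partial_\xi\eta^\pi_\xi=\sigma^2$ and again $\mathcal I_\xi=\sigma^2\{1+o(1)\}$.

Let $\lambda$ be an absolutely continuous density on $[-\xi_N,\xi_N]$ that vanishes at the endpoints. The van Trees inequality \citep{gill} states that
\[
\int\E_\xi(\widetilde\eta-\eta_\xi^\pi)^2\lambda(\xi)\,d\xi\ \ge\ \frac{\{\int\partial_\xi\eta^\pi_\xi\,\lambda(\xi)\,d\xi\}^2}{N\int\mathcal I_\xi\lambda(\xi)\,d\xi+\int(\lambda')^2/\lambda}.
\]
Its regularity conditions hold because the likelihood ratio is a positive polynomial in $\xi$ with bounded coefficients. The squared-cosine density has $\int(\lambda')^2/\lambda\le10/\xi_N^2$. The right-hand side is then at least $\{1+o(1)\}\sigma^2/\{N(1+10/B^2)\}$. Letting $N\to\infty$ and then $B\to\infty$ proves (iii). \qed

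\subsection{Proof of Corollary \ref{cor:old}}
By passing to subsequences, we may assume that $T$ is constant or that $T\to\infty$.

If $T$ is constant, then $\bar G\ge H\gamma^T>0$. By \eqref{eq:basic} and the law of large numbers, $[\bar L-\bar G,\bar L+2\bar G]$ contains a fixed neighborhood of $\eta^\pi$ with probability tending to one. As $\check\eta$ is consistent, $\prob(\widehat\eta=\check\eta)\to1$.

Now let $T\to\infty$. By stationarity, $S_0$ lies in a closed irreducible class of states. Since $p_a^*$ and $p_m$ are positive, the ideal replay stays in this class, and every node over the class is visited with positive probability. Hence $\kappa<\infty$. So \eqref{eq:l2} holds and $\E G_i^2\le H\varepsilon_T\to0$. Write $\bar v=N^{-1}\sum_iv_i$. Then
\[
\bar L=\bar v+(\E L_1-\eta^\pi)+o_p(N^{-1/2}),\qquad
\bar L+\bar G=\bar v+\{\E(L_1+G_1)-\eta^\pi\}+o_p(N^{-1/2}).
\]
By \eqref{eq:basic}, the first bias term is nonpositive and the second is nonnegative. By \eqref{eq:pilot}, $\check\eta=\bar v+o_p(N^{-1/2})$. The distance from $\check\eta$ to $[\bar L,\bar L+\bar G]$ is therefore $o_p(N^{-1/2})$, and it bounds $|\widehat\eta-\check\eta|$. \qed

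\subsection{Proof of Theorem \ref{thm:lower}}
We use two type distributions with matching moments, a standard method for lower bounds \citep[see, e.g.,][]{cai}. Part 1 builds the models, Part 2 separates their values, and Part 3 shows that they are hard to distinguish.

\textbf{Part 1.} Put $\delta=32H/\bar\kappa\le1/2$. The type is a number $u\in[0,1]$. Set $S_0=1$ and $R_t=S_t$. Let the actions be i.i.d.\ with $\prob(A_t=1)=\delta$, and let $p_m(1|1,s)=1$ and $p_m(1|0,s)=\delta$. If $M_t=0$, the next state is a fair coin. If $M_t=1$, it is $S_t(1-X_t)$, where the $X_t$ are i.i.d.\ Bernoulli$(u/H)$ given $u$.

Under $\pi$ the mediator always equals $1$. Hence
\[
v=\sum_{t\ge0}\gamma^t(1-u/H)^t=\frac{H}{1+\gamma u}.
\]
Every node in $\mathcal N$ has the form $s$, $(s,1)$ or $(s,a,1)$. From any state, the observed process moves to $s$ with probability at least $(1-\delta)^2/2\ge1/8$. It then visits the given node with probability at least $\delta/2$. So each block of two steps visits the node with conditional probability at least $\delta/16$. Thus $\tau_x\le32/\delta$ and $\kappa\le32H/\delta=\bar\kappa$.

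\textbf{Part 2.} For an integer $k\ge1$, let $\nu_+$ put mass $2^{1-k}\binom kj$ at $u=j/k$ for even $j\in\{0,\dots,k\}$. Let $\nu_-$ do the same for odd $j$. A $k$th finite difference annihilates polynomials of degree below $k$, so $\nu_+$ and $\nu_-$ give such polynomials the same mean. The partial fraction identity $\sum_j(-1)^j\binom kj(y+j)^{-1}=k!/\prod_{j=0}^k(y+j)$, with $y=k/\gamma$, shows that the two values differ by
\begin{equation}\label{eq:gap}
\frac{2^{1-k}H\,k!\,(\gamma/k)^k}{\prod_{j=1}^k(1+\gamma j/k)}\ \ge\ 2H\Big\{\frac{\gamma}{2e(1+\gamma)}\Big\}^k\ \ge\ 2He^{-3k}.
\end{equation}
Here we used $k!\ge(k/e)^k$, $\gamma\ge1/2$ and $6e<e^3$.

\textbf{Part 3.} Reveal $A_t$, $M_t$, $M_tX_t$ and the fair coin at each step. These determine the trajectory, and they are i.i.d.\ over $t$ given $u$. Let $\Lambda_u$ be their likelihood ratio over $T$ steps, relative to $u=1/2$. Only the Bernoulli variable revealed when $M_t=1$ depends on $u$. A direct calculation gives
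\[
\E_{1/2}(\Lambda_u\Lambda_{u'})=\{1+\beta(2u-1)(2u'-1)\}^T,\qquad
\beta=\frac{\prob(M_t=1)}{2H-1}\le\frac{2\delta}{H}=\frac{64}{\bar\kappa}.
\]
Put $\Lambda_\pm=\int\Lambda_u\,d\nu_\pm$. Expand the power and use the matching moments. For any $z\ge1$,
\begin{equation}\label{eq:chi}
\begin{aligned}
\E_{1/2}(\Lambda_+-\Lambda_-)^2&=\sum_{j=0}^T\binom Tj\beta^j\Big\{\int(2u-1)^j\,d(\nu_+-\nu_-)\Big\}^2\\
&\le4\sum_{j\ge k}\binom Tj\beta^j\le4z^{-k}e^{z\beta T}.
\end{aligned}
\end{equation}
For $k=T+1$ the sum vanishes. The two data distributions then coincide, and \eqref{eq:gap} proves the last claim of the theorem.

For the first claim, take $k=\lceil\epsilon\log N/3\rceil$, $z=e^{15/\epsilon}$ and $c_\epsilon=1/(64z)$. Then $z^{-k}\le N^{-5}$ and $e^{z\beta T}\le N$. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, the total variation distance between the two models is at most $N^{-2}$ for one trajectory. For $N$ trajectories it is at most $1/N\le1/2$, so the two error probabilities of any test sum to at least $1/2$. By \eqref{eq:gap}, the values differ by at least $2e^{-3}HN^{-\epsilon}>2HN^{-\epsilon}/21$. Applying this to the test that selects the value nearer to $\widetilde\eta$ completes the proof. \qed

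\end{document}
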